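\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\bf Revising a Treatment Protocol by Causal Excursion Effects: How Many Trials and Participants Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mobile health interventions are developed by running a micro-randomized trial, estimating causal excursion effects, and treating more often in the contexts where the effect is positive. The effects depend on the protocol under which they were measured, so each revision changes the evidence for it. We call a protocol self-consistent if its own excursion effects recommend no further change, and we determine the cost of finding one when carryover is unrestricted. Suppose there are $d$ contexts, $T$ decision points and a tolerance $\eps$. When the outcome window covers all carryover, we give a procedure that improves the mean outcome at every revision with high probability. Up to logarithmic factors, it stops after $\sqrt T/\eps$ ordinary trials and $dT^{3/2}/\eps^3$ participants. Once $d$ is at least logarithmic, both quantities are minimax optimal up to logarithmic factors, the first among all designs of polynomial size and the second among all designs. For the short windows used in practice, the minimax number of participants is instead $T^{(d-1)/2}$ up to a logarithmic factor, for fixed $d\ge2$ and small fixed $\eps$. Assuming that carryover consists only of habituation lowers this exponent by at most $1/2$.
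\end{abstract}

\section{Introduction}
\label{sec:intro}

A mobile health intervention decides, many times over, whether to send a prompt to an individual. In a micro-randomized trial (MRT) these decisions are randomized with known probabilities, which we call the protocol. \citet{qian2021a} defined the causal excursion effect for MRTs with binary outcomes. It compares prompting with not prompting in a given context, for individuals who have followed the protocol until then. One of their main arguments for this estimand is that it shows how the protocol might be improved. They left open how this should be done.

The difficulty was identified by \citet[Section 4.1]{guo2021}, who asked whether excursion effects can be used to modify the protocol at all. In their example a prompt looks helpful when it is rare and harmful when it is common. An investigator who acts on the first trial is contradicted by the second. The accepted response is to iterate: run a trial, revise the protocol, and run another \citep[Remark 2.1]{cheng2026}. This process ends when the protocol agrees with the effects measured under it. We ask whether that point can be reached, and at what cost.

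Our first contribution concerns excursion effects whose outcome window covers the carryover of a prompt. We construct a sequence of ordinary MRTs along which the mean outcome increases, and which stops at a self-consistent protocol. It needs no Markov assumption and no outcome model. If carryover lasts $m$ decision points, it uses at most $8\sqrt m/\eps+1$ trials, however many contexts there are.

Our second and main contribution is a matching lower bound for unrestricted carryover, $m=T$. It covers every sequential experiment, including those run by learning algorithms that pool data across participants, and every way of analyzing the data. For this task, therefore, ordinary MRTs analyzed through excursion effects are optimal up to logarithmic factors.

Our third contribution concerns short windows. Immediate effects can be estimated with a sample size that does not grow with $T$. Yet finding a protocol that agrees with them takes about $T^{(d-1)/2}$ participants. With five or more contexts, this exceeds the cost of finding a protocol that agrees with the much noisier long-window effects.

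\section{Preliminaries}
\label{sec:prelim}

\subsection{Micro-randomized trials run in sequence}
\label{sec:programme}

By a \emph{programme} we mean a sequence of trials followed by the choice of a protocol. Each trial enrolls new participants, drawn independently from one population, and follows them concurrently for $T$ decision points. A treatment assignment may depend on external randomization, on all earlier trials, and on everything observed so far in the current trial. A trial may have a single participant, so fully sequential enrollment is included.

Our lower bounds apply to all programmes. Our upper bounds use only ordinary MRTs, in which the randomization probability is a fixed function of the current context.

\subsection{Related literature and our contribution}

Work on excursion effects has concentrated on estimation under one protocol \citep{boruvka2018,qian2021a,cheng2026}. \citet{qian2025} extended the estimand to distal outcomes. \citet{qian2021b} interpreted it as a directional derivative, and its sign is used to justify local revisions \citep{cheng2026,lin2026}. We know of no earlier bound, upper or lower, on the cost of carrying these revisions to completion. Self-consistency is the analogue for MRTs of performative stability \citep{perdomo2020}.

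Our procedure combines known ideas: likelihood-ratio gradients \citep{williams1992}, conservative updates \citep{kakade2002}, recursive variance reduction \citep{nguyen2017,fang2018}, and the median device of \citet{nemirovski1983}. The rate $\eps^{-3}$ is known for policy gradient methods \citep{shen2019,xu2020}. What Theorem \ref{thm:upper} adds is a dependence on the horizon, the number of contexts and the number of trials that we can show to be optimal.

The closest lower bounds are those of \citet{carmon2020} and \citet{arjevani2023} for finding stationary points. They concern gradient oracles in a dimension polynomial in $1/\eps$. They do not apply to trials, where the investigator may assign any treatment sequence and the noise is that of a bounded outcome. We take from them the idea of a chain whose links are discovered one at a time. From \citet{babichenko2020} we take the idea of embedding a path in a potential by means of codewords and a clock coordinate. Our construction works in logarithmic dimension and reveals each link only through a very small change in a binary outcome.

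The short-window result rests on the query complexity of discrete fixed points \citep{chenteng2007,chendeng2008}; our part is the reduction in both directions. Its extension to habituation adapts a device of \citet{smale1976} for competitive systems.

\section{Definition and assumptions}
\label{sec:def}

\subsection{Notation and observed data}

At decision point $t=1,\dots,T$ we observe covariates, assign $A_t\in\{0,1\}$, and then observe a binary outcome $Y_t$, with $Y_t=1$ desirable. Let $H_t$ be the history before $A_t$. The context $S_t\in\{0,1,\dots,d\}$ is a prespecified function of $H_t$ and may be affected by earlier treatment. The value $S_t=0$ means that the individual is unavailable, and then $A_t=0$.

Fix $\delta\in(0,1/4]$. A protocol is a vector $\theta\in\Theta=[\delta,1-\delta]^d$; under it, $\Pr(A_t=1\mid H_t)=\theta_s$ when $S_t=s\ge1$. Its value is
\[
V(\theta)=\frac1T\sum_{t=1}^TE_\theta(Y_t).
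\]
Let $\zeta_t(\theta)\in\RR^d$ have entries $\zeta_{t,s}(\theta)=\ind(S_t=s)(A_t-\theta_s)/\{\theta_s(1-\theta_s)\}$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta$ and may change between appearances.

\subsection{Potential outcomes and self-consistent protocols}

Let $Y_u(\theta,t,a)$ be the potential outcome at time $u\ge t$ when treatment $a$ is given at time $t$ and $\theta$ is followed at all other times. For a window of length $\Delta$, put
\[
\mu^\Delta_{s,a}(\theta)=\frac1T\sum_{t=1}^TE\Big\{\ind(S_t=s)\sum_{u=t}^{\min(t+\Delta-1,T)}Y_u(\theta,t,a)\Big\},
\qquad
\beta^\Delta_s(\theta)=\mu^\Delta_{s,1}(\theta)-\mu^\Delta_{s,0}(\theta),
\]
where $S_t$ is the context reached under $\theta$. Thus $\beta_s^\Delta$ is the causal excursion effect in context $s$, weighted by how often that context occurs. For $\Delta=1$ and a model saturated in the context, the estimator of \citet{qian2021a} converges to $\log(\mu^1_{s,1}/\mu^1_{s,0})$. This has the sign of $\beta^1_s$, so the two scales recommend the same revisions.

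The gain that the excursion effects promise from the best revision is
\begin{equation}
\label{eq:gap}
G^\Delta(\theta)=\max_{\theta'\in\Theta}\langle\beta^\Delta(\theta),\theta'-\theta\rangle
=\sum_{s=1}^d\big\{\beta^\Delta_s(\theta)^+(1-\delta-\theta_s)+\beta^\Delta_s(\theta)^-(\theta_s-\delta)\big\}.
\end{equation}
We call $G^\Delta$ the gap, and call $\theta$ \emph{$\eps$-self-consistent} if $G^\Delta(\theta)\le\eps$. The gap is zero when every context with a positive effect has the largest allowed probability and every context with a negative effect has the smallest. Replacing $\beta^\Delta$ in \eqref{eq:gap} by another vector changes the gap by at most the $\ell_1$ distance between the two.

A programme \emph{succeeds} on a class of populations if, for each of them, it returns an $\eps$-self-consistent protocol with probability at least $3/4$. Let $n^*_\Delta(d,T,\eps)$ be the smallest $n$ such that some programme with at most $n$ participants succeeds on all populations.

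The window matters even in simple cases. Let $d=1$, $T\ge3$, $A_0=0$ and
\[
E(Y_t\mid H_t,A_t)=\tfrac12+\tfrac14A_t(1-2A_{t-1}).
\]
For $\Delta=1$ the self-consistent protocol is $\theta=T/\{2(T-1)\}$. Its value is $1/2$, the same as never prompting. For $\Delta=2$ the self-consistent protocol prompts half as often and maximizes $V$.

\subsection{Identification of parameters}

\begin{assumption}[Consistency and sequential ignorability]
\label{as:basic}
Each individual's observed data are their potential data under the treatments they received. Given the observed past, each assignment is independent of the potential data.
\end{assumption}

Assumption \ref{as:basic} is in force throughout. Positivity holds for protocols because $\delta>0$. For the next assumption, allow a different protocol $\theta^{(t)}\in\Theta$ at each time $t$.

\begin{assumption}[Carryover of length at most $m$]
\label{as:washout}
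For every $u$, the mean of $Y_u$ does not depend on $\theta^{(t)}$ for $t\le u-m$.
\end{assumption}

This holds, for example, if contexts are unaffected by treatment and each outcome depends only on the last $m$ treatments. \emph{With $m=T$ it is no restriction.} The following facts are proved in Appendix \ref{app:id}.

\begin{lemma}
\label{lem:id}
For every $\Delta$,
\begin{equation}
\label{eq:id}
\beta^\Delta(\theta)=E_\theta\Big\{\frac1T\sum_{u=1}^TY_u\sum_{t=\max(1,u-\Delta+1)}^u\zeta_t(\theta)\Big\},
\end{equation}
and some $\theta\in\Theta$ has $G^\Delta(\theta)=0$. Under Assumption \ref{as:washout}, $\beta^\Delta=\nabla V$ for all $\Delta\ge m$.
\end{lemma}

The vector inside the expectation in \eqref{eq:id} has mean squared norm at most $\Delta/\delta^2$. So the gap of a \emph{given} protocol can be estimated to within $\eps$, with probability $3/4$, from $Cd\Delta/\eps^2$ participants.

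\section{A programme that improves the protocol at every revision}
\label{sec:upper}

Suppose Assumption \ref{as:washout} holds and $\Delta\ge m$. A trial run at $\theta_0$ is informative about all protocols within $m^{-1/2}$ of $\theta_0$ in every coordinate. We use each trial to make many small revisions inside this neighborhood.

Let $p_\theta(a\mid s)$ be the probability of treatment $a$ in context $s$ under $\theta$. With $t$ ranging from $\max(1,u-m+1)$ to $u$, define
\[
w_u(\theta)=\prod_t\frac{p_\theta(A_t\mid S_t)}{p_{\theta_0}(A_t\mid S_t)},\qquad
Z_u(\theta)=\sum_t\zeta_t(\theta),\qquad
\psi(\theta)=\frac1T\sum_{u=1}^TY_uw_u(\theta)Z_u(\theta).
\]
Then $\psi(\theta)$ is unbiased for $\beta^\Delta(\theta)$ in a trial run at $\theta_0$. Given $\eps,\gamma\in(0,1/2]$, a small constant $c$ and a large constant $C$, set
\[
\eta=\frac{c\eps}{m},\quad Q=\Big\lfloor\frac1{\eta\sqrt m}\Big\rfloor,\quad
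k=\Big\lfloor\frac{8\sqrt m}{\eps}\Big\rfloor+1,\quad
R=\Big\lceil\log\frac k\gamma\Big\rceil,\quad n_1=\Big\lceil\frac{Cdm}{Q\eps^2}\Big\rceil .
\]
Starting from any protocol, repeat the following at most $k$ times. Here $\theta_0,\theta_1,\dots$ denote successive protocols.
\begin{enumerate}
\item Run an MRT at the current protocol $\theta_0$ with $R$ groups of participants. Each group consists of batch $0$, of size $Qn_1$, and batches $1,\dots,Q-1$, each of size $n_1$.
\item For $q=0,\dots,Q-1$:
\begin{enumerate}
\item In group $g$, let $\hat\beta_{g,0}$ be the mean of $\psi(\theta_0)$ over batch $0$. For $q\ge1$, let $\hat\beta_{g,q}$ be $\hat\beta_{g,q-1}$ plus the mean of $\psi(\theta_q)-\psi(\theta_{q-1})$ over batch $q$.
\item Let $\hat\beta_q$ be one of these $R$ estimates that is within $\ell_1$ distance $\eps/12$ of more than half of them, or the first estimate if there is none.
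\item If \eqref{eq:gap}, computed at $\theta_q$ from $\hat\beta_q$, is at most $\eps/2$, stop and return $\theta_q$.
\item Otherwise set $\theta_{q+1}=\theta_q+\eta(\theta^*-\theta_q)$, where $\theta^*$ equals $1-\delta$ in the contexts where $\hat\beta_q$ is positive and $\delta$ in the others.
\end{enumerate}
\item Take $\theta_Q$ as the current protocol.
\end{enumerate}

In Appendix \ref{app:upper} we prove the following.

\begin{theorem}
\label{thm:upper}
Suppose Assumption \ref{as:washout} holds and $\Delta\ge m$. The programme runs at most $8\sqrt m/\eps+1$ trials, each with at most $Cdm\eps^{-2}\log\{m/(\eps\gamma)\}$ participants. With probability at least $1-\gamma$, every revision increases $V$, every trial but the last increases $V$ by at least $\eps/(8\sqrt m)$, and the programme returns an $\eps$-self-consistent protocol.
\end{theorem}

\begin{remark}
The bounds depend on the length of the carryover and not on the length of the trial. Step 2(d) is the rule already used informally, namely to prompt more where the estimated effect is positive. The theorem says how far one trial's data can carry that rule before a new trial is needed.
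\end{remark}

\section{A lower bound for all programmes}
\label{sec:lower}

The procedure moves by only $m^{-1/2}$ per trial. One might hope to do better by comparing distant protocols, by assigning deterministic schedules, or by fitting a flexible outcome model. The next theorem, proved in Appendix \ref{app:lower}, shows that none of these helps by more than logarithmic factors when carryover is unrestricted.

\begin{theorem}
\label{thm:lower}
Fix $b\ge1$ and let $L=\log(T/\eps)$. There are constants $c,C>0$, depending only on $\delta$ and $b$, such that the following hold whenever $\eps\le c$, $d\ge CL$ and $T\ge CL^2$.
\begin{enumerate}
\item[(i)] The minimax number of participants for the window $\Delta=T$ satisfies
\[
\frac{c}{L^4}\,\frac{d\,T^{3/2}}{\eps^3}\;\le\;n^*_T(d,T,\eps)\;\le\;CL\,\frac{d\,T^{3/2}}{\eps^3}.
\]
\item[(ii)] Every programme that has at most $(T/\eps)^b$ participants and succeeds on all populations for $\Delta=T$ must allow at least $c\sqrt T/(\eps L)$ trials.
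\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) says that larger trials, within any polynomial budget, cannot replace repeated trials. Theorem \ref{thm:upper} with $m=T$ attains both rates at once.
\end{remark}

\begin{remark}
In the proof, a participant's late outcomes depend on how often they were prompted in each of $O(L)$ contexts. The only self-consistent protocols lie at the end of a hidden chain of about $K=\sqrt T/(\eps L)$ protocols. At each link, the direction of the next one changes the outcome probability by $O(1/K)$, so about $K^2$ participants are needed to learn it. Most of the work is to exclude self-consistent protocols elsewhere, including saddle points of $V$.
\end{remark}

\section{Excursion effects with short windows}
\label{sec:short}

When the window omits some carryover, $\beta^\Delta$ need not be a gradient, and the cost changes in kind. Say that a population shows \emph{pure habituation} if three conditions hold: contexts are unaffected by treatment; the outcome probability without a prompt does not depend on earlier treatments; and the effect of a prompt on that probability is nonincreasing in each earlier treatment. In Appendix \ref{app:short} we prove the following.

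\begin{theorem}
\label{thm:short}
Fix $d\ge2$ and $0<\eps\le10^{-4}d^{-2}$, and let $T$ be sufficiently large.
\begin{enumerate}
\item[(i)] For every $\Delta\le T/3$, $n^*_\Delta(d,T,\eps)\ge c_dT^{(d-1)/2}$, where $c_d>0$ depends only on $d$.
\item[(ii)] For fixed $\Delta$, $n^*_\Delta(d,T,\eps)\le CT^{(d-1)/2}\log T$, where $C$ depends on $d$, $\eps$, $\Delta$ and $\delta$.
\item[(iii)] If $d\ge3$ and $\Delta\le T/3$, a programme that succeeds on all populations with pure habituation needs at least $c_dT^{(d-2)/2}$ participants.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\Delta>1$, \citet{qian2021a} withhold treatment during the rest of the window, whereas our excursions return to the protocol. The two contrasts are equal in the populations used for (i) and (iii), so these bounds hold for either convention.
\end{remark}

\begin{remark}
For fixed $d\ge5$, Theorems \ref{thm:upper} and \ref{thm:short} give $n^*_1/n^*_T\to\infty$ as $T\to\infty$. Shortening the window makes each trial cheaper and the whole programme more expensive. As the example in Section \ref{sec:def} shows, it also removes the guarantee that revisions improve the outcome.
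\end{remark}

\section{Discussion}

The answer to the question of \citet{guo2021} depends on the window. If the window covers the carryover, excursion effects can be used to modify the protocol with a guarantee of improvement. Under unrestricted carryover, no other design or analysis reaches self-consistency substantially faster. If the window is too short, the cost can have an exponent that grows with the number of contexts. Analyses meant to guide the next protocol should therefore include lagged effects, even when the primary analysis concerns the immediate effect.

These results have limits. Self-consistency is a first-order condition, and a self-consistent protocol need not maximize $V$. The lower bounds use artificial populations, so they describe what can be guaranteed without a behavioral model and not what a typical study will cost. The constants have not been tuned, and we have not studied finite-sample performance.

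Two questions remain open. We do not know the exact exponent of $T$ in $n^*_T$ for fixed $d$; Theorem \ref{thm:upper} shows that it is at most $3/2$. We also do not know the optimal rate when $m$ is much smaller than $T$, where it may be possible to reuse one cohort for many revisions.

\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Lemma \ref{lem:id}}
\label{app:id}

By Assumption \ref{as:basic}, for $u\ge t$,
\[
E\{\ind(S_t=s)Y_u(\theta,t,a)\}=E_\theta\{\ind(S_t=s,A_t=a)Y_u/p_\theta(a\mid s)\}.
\]
The difference between $a=1$ and $a=0$ is $E_\theta\{\zeta_{t,s}(\theta)Y_u\}$, and summing gives \eqref{eq:id}. Since $\zeta_{t,s}$ is the score for $\theta^{(t)}_s$, this difference is also the derivative of $E(Y_u)$ with respect to $\theta^{(t)}_s$. Under Assumption \ref{as:washout} it vanishes for $t\le u-m$, so the chain rule gives $\beta^\Delta=\nabla V$ for $\Delta\ge m$.

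Finally, $\beta^\Delta$ is continuous. By Brouwer's theorem, the map sending $\theta$ to the Euclidean projection of $\theta+\beta^\Delta(\theta)$ onto $\Theta$ has a fixed point. There $\langle\beta^\Delta(\theta),\theta'-\theta\rangle\le0$ for all $\theta'\in\Theta$. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

\begin{lemma}
\label{lem:moments}
There is a constant $C_0$ such that, for all $\theta_0,\theta,\theta'\in\Theta$ with $\|\theta-\theta_0\|_\infty$ and $\|\theta'-\theta_0\|_\infty$ at most $m^{-1/2}$, and all $h\in\RR^d$,
\begin{gather*}
E_{\theta_0}\psi(\theta)=\nabla V(\theta),\qquad E_{\theta_0}\|\psi(\theta_0)\|^2\le C_0m,\\
E_{\theta_0}\|\psi(\theta')-\psi(\theta)\|^2\le C_0m^2\|\theta'-\theta\|_\infty^2,\qquad
|h^\top\nabla^2V(\theta_0)h|\le C_0m\|h\|_\infty^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Fix $u$ and write $w=w_u(\theta)$ and $Z=Z_u(\theta)=\nabla\log w$. Let $E'$ denote expectation when $\theta_0$ is followed up to time $u-m$ and $\theta$ afterwards. Then $E_{\theta_0}(wY_u)=E'(Y_u)=E_\theta(Y_u)$ by Assumption \ref{as:washout}. Differentiating and averaging over $u$ gives the first claim.

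By Jensen's inequality it suffices to prove the other bounds for the term with index $u$. Let $\|h\|_\infty\le1$. Each $\zeta_t$ has at most one nonzero entry. So under $E'$, both $Z$ and $\langle Z,h\rangle$ are sums of at most $m$ martingale differences of norm at most $1/\delta$. In a Hilbert space, the norm of such a sum exceeds $x$ with probability at most $2\exp\{-x^2\delta^2/(2m)\}$ \citep[Theorem 3.5]{pinelis1994}. This gives the second claim, and shows that $E'\|Z\|^8$ and $E'\langle Z,h\rangle^8$ are at most $Cm^4$.

The derivative of $wZ$ in the direction $h$ is $wU$, where $U=Z\langle Z,h\rangle+\partial_hZ$ and $\|\partial_hZ\|_1\le m/\delta^2$. Hence $E'\|U\|^4\le Cm^4$. Under $\theta_0$, each factor of $w$ has conditional mean one and lies within $m^{-1/2}/\delta$ of one. Its conditional third moment is thus at most $1+C/m$, so $E'(w^2)=E_{\theta_0}(w^3)\le C$. Therefore
\[
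E_{\theta_0}\|wU\|^2=E'(w\|U\|^2)\le\{E'(w^2)\,E'\|U\|^4\}^{1/2}\le Cm^2 .
\]
Integrating along the segment from $\theta$ to $\theta'$ gives the third claim. At $\theta=\theta_0$ we have $E_{\theta_0}|\langle U,h\rangle|\le2m/\delta^2$, which gives the fourth.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $c=\min\{1,1/(2C_0)\}$ in the definition of $\eta$. Then $1/2\le Q\eta\sqrt m\le1$. The bound on the size of each trial follows because $Q\le C\sqrt m/\eps$.

Fix one trial and condition on the earlier ones. Every $\theta_q$ is within $m^{-1/2}$ of $\theta_0$ in each coordinate, and is determined by batches $0,\dots,q-1$ of the groups. By Lemma \ref{lem:moments}, the error $e_{g,q}=\hat\beta_{g,q}-\nabla V(\theta_q)$ is a martingale in $q$, starting from $e_{g,-1}=0$. Its increments have conditional mean squared norm at most $\nu_0=C_0m/(Qn_1)$ for $q=0$, and $\nu_q=C_0m^2\eta^2/n_1$ for $q\ge1$. Put $\alpha=\eps/24$. If the constant in $n_1$ is large enough, then
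\[
\nu:=\sum_{q=0}^{Q-1}\nu_q\le\frac{2C_0m}{Qn_1}\le\frac{\alpha^2}{100d}.
\]

Say that group $g$ fails if $\|e_{g,q}\|^2>100\nu$ for some $q$. A group that does not fail has $\|e_{g,q}\|_1\le\alpha$ for all $q$. Consider the process $\|e_{g,q}\|^2+\sum_{q'>q}\nu_{q'}$, stopped when the group fails or the programme stops. It is a nonnegative supermartingale with initial value $\nu$. Given the earlier batches, its increments are independent across groups. So the product of these processes over any $j$ groups is a supermartingale, and all $j$ groups fail with probability at most $100^{-j}$. Hence at least half of the groups fail with probability at most $2^R10^{-R}\le\gamma/k$.

With probability at least $1-\gamma$, this happens in none of the trials, and we now assume so. Any group that does not fail qualifies in step 2(b). Any estimate that qualifies is within $2\alpha$ of such a group. Thus $\|\hat\beta_q-\nabla V(\theta_q)\|_1\le3\alpha=\eps/8$ at every step.

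If the programme stops at $\theta_q$, then $G^\Delta(\theta_q)\le5\eps/8$ by Lemma \ref{lem:id}. Otherwise $\langle\nabla V(\theta_q),\theta^*-\theta_q\rangle\ge3\eps/8$, and Taylor's theorem gives
\[
V(\theta_{q+1})-V(\theta_q)\ge3\eta\eps/8-C_0m\eta^2/2\ge\eta\eps/4 .
\]
A trial in which the programme does not stop therefore increases $V$ by at least $Q\eta\eps/4\ge\eps/(8\sqrt m)$. Since $0\le V\le1$, there are fewer than $k$ such trials.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\subsection{Overview}

The upper bound is Theorem \ref{thm:upper} with $m=T$ and $\gamma=1/4$. For the lower bounds, Section \ref{app:function} builds a function $f$ from a sequence of codewords. It has an ascent direction near every point that is not strongly correlated with the last codeword. Section \ref{app:population} turns $f$ into a population, and Section \ref{app:information} shows that the codewords must be learned one at a time. Constants in the last two sections may depend on $b$.

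\subsection{A function with a hidden chain}
\label{app:function}

Let $K\ge500$ and $D$ be positive integers, let $\sigma=1/(400K)$, and let $v_0,\dots,v_K\in\{-1,1\}^D$ be codewords. The arguments of $f$ are a clock $z\in[-1/2,2]$ and a vector $y=(y^0,y^1,y^2)\in\RR^{3D}$ made of three registers. Codeword $j$ belongs to register $j\bmod3$. Let $\bar y$ be $y$ with each entry truncated to $[-1,1]$, and put
\[
x_j=x_j(y)=D^{-1}\langle\bar y^{\,j\bmod3},v_j\rangle\quad(0\le j\le K),\qquad x_{-1}=x_{K+1}=0 .
\]
Call the codewords \emph{separated} if $\langle v_i,v_j\rangle\le D/10$ for all $i\ne j$. In that case
\begin{equation}
\label{eq:sep}
x_i+x_j\le D^{-1}\|v_i+v_j\|_1\le1.1\qquad\text{for distinct $i,j$ in the same register.}
\end{equation}
For $1\le j\le K$ let $z_j=1/2+j/(4K)$. Put $\lambda_1=(z-z_1)^+$, and $\lambda_j=z-z_j$ for $j\ge2$. With $W(x)=10\min(x-0.9,0)+\sigma x$, define the \emph{pieces}
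\[
u_j=W(x_{j-1})+W(x_j)+z-100\lambda_j^2+\frac\sigma{10}\big(\lambda_j^+x_{j+1}+\lambda_j^-x_{j-2}\big),\qquad1\le j\le K.
\]
Piece $j$ rewards two registers for matching $v_{j-1}$ and $v_j$. Its last term, the \emph{hint}, involves only the third register. It draws that register toward the next codeword if the clock is ahead of $z_j$, and toward the previous one if the clock is behind.

Let $u=\max_ju_j$. Let $\Gamma$ vanish on $(-\infty,-1/2]$ and have derivative $\Gamma'(u)=\min\{16(u+1/2)^+,4\}$. Define
\begin{equation}
\label{eq:f}
f(y,z)=\Gamma(u)-z+\tfrac14\big(\tfrac14-z\big)^+(x_0+x_1)-\frac\sigma D\sum_{s=1}^{3D}(|y_s|-1)^+ .
\end{equation}
We call the last two terms the \emph{pull} and the \emph{penalty}. Both $u$ and $f$ are Lipschitz for the maximum norm, with absolute constants.

Call piece $j$ \emph{live} at a point if $u_j>-1/2$ there. Only live pieces affect $f$. Since $z\le3/4+\lambda_j$, we have $z-100\lambda_j^2\le3/4+\lambda_j-100\lambda_j^2\le0.7525$. It follows that
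\begin{equation}
\label{eq:live}
\text{if $j$ is live, then $x_{j-1},x_j>0.77$ and $|\lambda_j|<1/8$.}
\end{equation}
In particular, a live piece $j\ge2$ requires $z>3/8$.

\begin{lemma}
\label{lem:ascent}
There are absolute constants $\rho,c_0\in(0,1)$ with the following property. Suppose the codewords are separated, $z^\circ\in[0,1]$ and $x_K(y^\circ)\le0.7$. Let $\mathcal C$ be the ball of radius $\rho$ about $(y^\circ,z^\circ)$ in the maximum norm. Then one of the following holds.
\begin{enumerate}
\item[(a)] $z^\circ\ge1/8$ and $\partial_zf\le-1/4$ almost everywhere on $\mathcal C$.
\item[(b)] $z^\circ\le7/8$ and $\partial_zf\ge1/4$ almost everywhere on $\mathcal C$.
\item[(c)] There is $h\in\{-1,0,1\}^{3D}$, with $h_sy^\circ_s\le1$ for all $s$, such that almost everywhere on $\mathcal C$,
\[
\sum_sa_sh_s\,\partial f/\partial y_s\ge c_0\sigma\qquad\text{for all }a\in[1/2,2]^{3D}.
\]
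\end{enumerate}
\end{lemma}

\begin{proof}
A superscript $\circ$ denotes a value at the center of $\mathcal C$, and $\rho$ is taken sufficiently small throughout. Almost everywhere, the gradient of $u$ equals that of a maximizing piece, and
\begin{equation}
\label{eq:dz}
|\partial_zf-\Gamma'(u)\partial_zu+1|\le\tfrac12,\qquad|\partial_zu_j-1+200\lambda_j|\le\sigma/10 .
\end{equation}

\emph{Reduction.} If $|y^\circ_s|>1+2\rho$, then on $\mathcal C$ the function $f$ depends on $y_s$ only through the penalty. If at least $D/200$ coordinates are of this kind, (c) holds with $h_s=-\operatorname{sign}(y_s^\circ)$ on them and $h_s=0$ elsewhere. Assume from now on that there are fewer.

Call $j\in\{0,\dots,K\}$ \emph{deficient} if $x_j^\circ\le0.95$. In that case at least $0.03D/1.98>0.015D$ coordinates of its register satisfy $v_{j,s}y_s^\circ\le0.98$. So at least $D/100$ satisfy
\[
-1-2\rho\le v_{j,s}y_s^\circ\le0.98 .
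\]
A \emph{push toward $v_j$} moves one such coordinate in the direction $v_{j,s}$. Almost everywhere on $\mathcal C$, a push has one of two effects. If $|y_s|>1$, it increases $f$ at rate $\sigma/D$ through the penalty alone. If $|y_s|<1$, it leaves the penalty unchanged and increases $x_j$ at rate $1/D$. To prove (c), it is enough to find a deficient $j$ for which the second effect increases $f$ at a rate of at least an absolute constant times $\sigma/D$.

\emph{Case 1: $\Gamma'(u^\circ)\le1/200$.} Then $\Gamma'(u)\le1/150$ on $\mathcal C$. Live pieces have $|\partial_zu_j|\le27$, so \eqref{eq:dz} gives $\partial_zf\le-1/4$. If $z^\circ\ge1/8$, this is (a). If $z^\circ<1/8$, only piece $1$ can be live on $\mathcal C$, and $\lambda_1=0$. One of $0$ and $1$ is deficient, since otherwise $u_1^\circ\ge0$ and $\Gamma'(u^\circ)=4$. A push toward that codeword does not decrease $\Gamma(u)$, and its second effect increases the pull at rate at least $1/(40D)$. This gives (c).

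\emph{Case 2: $\Gamma'(u^\circ)>1/200$.} Then $\Gamma'(u)\ge1/400$ on $\mathcal C$, so maximizing pieces are live. Let $J$ be the set of pieces that are maximal somewhere on $\mathcal C$. By \eqref{eq:live}, each $j\in J$ has $x^\circ_{j-1},x^\circ_j>0.7$. Any two of the pairs $\{j-1,j\}$ share a register, and by \eqref{eq:sep} they have the same index in it. Hence $J$ has the form $\{j\}$ or $\{j,j+1\}$. The pull vanishes on $\mathcal C$ unless $J=\{1\}$ and $\lambda_1=0$ on $\mathcal C$. In that case the only pushes used below are toward $v_0$ or $v_1$, which do not decrease the pull. Call piece $j$ \emph{complete} if neither $j-1$ nor $j$ is deficient.

\emph{Case 2.1: no piece in $J$ is complete.} If $J=\{j\}$, push toward a deficient one of $j-1$ and $j$. If $J=\{j,j+1\}$ and $j$ is deficient, push toward $v_j$. In both situations $W'\ge\sigma$ gives (c).

Otherwise $J=\{j,j+1\}$ and both $j-1$ and $j+1$ are deficient. Form $\lceil D/100\rceil$ disjoint pairs, each consisting of a push toward $v_{j-1}$ and a push toward $v_{j+1}$. Whichever piece is maximal, one push of the pair increases $f$ at rate at least $\min(1,\Gamma')\sigma/D\ge\Gamma'\sigma/(4D)$. The other can decrease $f$ only through the hint, at rate at most $\Gamma'\sigma/(80D)$. With weights in $[1/2,2]$, the pair contributes at least $\Gamma'\sigma/(10D)$. This gives (c).

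\emph{Case 2.2: some $j\in J$ is complete.} Put $\lambda_*=1/1000$.

Suppose $|\lambda_j^\circ|\le\lambda_*$. Then $u\ge u_j\ge-1/4$ on $\mathcal C$, so $\Gamma'(u)=4$. Every $i\in J$ has $\lambda_i\le1/500$ on $\mathcal C$, so $\partial_zu\ge1/2$. By \eqref{eq:dz}, $\partial_zf\ge1/2$. Also $z^\circ\le0.751$, so (b) holds.

Suppose $\lambda_j^\circ>\lambda_*$, and let $i=\min J$. Then $\lambda_i\ge\lambda_*/2$ on $\mathcal C$, and $i<K$ because $x_K^\circ\le0.7$. If $i+1$ were not deficient, we would have, everywhere on $\mathcal C$,
\[
u_{i+1}-u_i\ge100(\lambda_i^2-\lambda_{i+1}^2)-3\sigma\ge\frac{100\lambda_*}{8K}-\frac3{400K}>0,
\]
which contradicts $i\in J$. So we may push toward $v_{i+1}$. The second effect increases $u_i$ at rate at least $\sigma\lambda_*/(20D)$ through the hint, and $u_{i+1}$ at rate at least $\sigma/D$ through $W$. This gives (c).

Suppose finally that $\lambda_j^\circ<-\lambda_*$, and let $i=\max J$. Then $i\ge2$ and $\lambda_i\le-\lambda_*/2$ on $\mathcal C$. If $i-2$ were not deficient, the same calculation would give $u_{i-1}>u_i$ on $\mathcal C$, contradicting $i\in J$. A push toward $v_{i-2}$ increases $u_i$ through the hint and $u_{i-1}$ through $W$, at the same rates as before. This gives (c).
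\end{proof}

\subsection{The population}
\label{app:population}

We first describe one stratum. It uses $d_0=3D+1$ contexts: one for each coordinate of $y$, and one, labelled $\star$, for the clock. In the first $\lfloor T/2\rfloor$ decision points, each of these contexts occurs $M=\lfloor T/(2d_0)\rfloor$ times on a fixed schedule, and all outcomes are zero. The participant is unavailable at all other times.

Let $N_s$ be the number of prompts received in context $s$. Let the $U_s$ be independent uniform variables on $[0,1]$ belonging to the participant. For a scale $r$ chosen below, put
\begin{equation}
\label{eq:point}
\xi_s=\frac{N_s+U_s}M,\qquad y_s=\frac{\xi_s-1/2}r,\qquad z=\frac{\xi_\star-\delta}{1-2\delta}.
\end{equation}
All outcomes after time $\lfloor T/2\rfloor$ equal a single Bernoulli variable, the \emph{response}, with mean $1/2+f(y,z)/40$. If $M\ge4$ and $\sigma\le r$, then $z\in[-1/2,2]$ and $|f|\le10$, so this mean lies in $[1/4,3/4]$.

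For constants $C_1$ and $C_2$, chosen large in this order, set
\[
D=\lceil C_1L\rceil,\qquad r=C_2\sqrt{L/M},\qquad K=\Big\lfloor\frac{c_1}{1600\,\eps r}\Big\rfloor,\qquad c_1=\frac{c_0}{10^4}.
\]
Then $r$ is of order $L/\sqrt T$, and $K$ is of order $\sqrt T/(\eps L)$. The hypotheses of the theorem ensure that
\[
M\ge4,\qquad 4/(\rho M)\le r\le\min(\delta,1/16),\qquad500\le K\le T/\eps,\qquad\sigma\le r .
\]
For a protocol $\theta$, let $(y^\circ,z^\circ)$ be given by \eqref{eq:point} with $\theta_s$ in place of $\xi_s$. Say that $\theta$ \emph{solves} the stratum if $x_K(y^\circ)>0.7$.

\begin{lemma}
\label{lem:gap}
If the codewords are separated and $\theta$ does not solve the stratum, then the gap $G^T(\theta)$ of the stratum is at least $4\eps$.
\end{lemma}

\begin{proof}
Let $\phi$ be Lipschitz, $N\sim\mathrm{Bin}(M,p)$, and $U$ uniform and independent of $N$. Put $\bar\phi(i)=E\phi\{(i+U)/M\}$. Then
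\begin{gather*}
\frac d{dp}E\bar\phi(N)=M\sum_{i=0}^{M-1}\Pr\{\mathrm{Bin}(M-1,p)=i\}\{\bar\phi(i+1)-\bar\phi(i)\},\\
M\{\bar\phi(i+1)-\bar\phi(i)\}=E\Big\{U\phi'\Big(\frac{i+U}M\Big)+(1-U)\phi'\Big(\frac{i+1+U}M\Big)\Big\}.
\end{gather*}
Expressing the $\mathrm{Bin}(M-1,p)$ probabilities through those of $\mathrm{Bin}(M,p)$, one coordinate at a time, gives
\begin{equation}
\label{eq:velocity}
\frac{\partial}{\partial\theta_s}E_\theta f=E_\theta\Big(a_s\frac{\partial f}{\partial\xi_s}\Big),\qquad
a_s=(1-U_s)\frac{N_s}{M\theta_s}+U_s\frac{M-N_s}{M(1-\theta_s)}\in[0,1/\delta].
\end{equation}

Consider the event that $|N_s/M-\theta_s|\le\rho r/4$ for all $s$. On it, $(y,z)\in\mathcal C$ and every $a_s$ lies in $[1/2,2]$. By Hoeffding's inequality, its complement has probability at most $2d_0\exp(-C_2^2\rho^2L/8)$. For large $C_2$ this is smaller than any prescribed constant times $\sigma/D$. The partial derivatives of $f$ in $(y,z)$ are bounded. So taking expectations in \eqref{eq:velocity} preserves each inequality of Lemma \ref{lem:ascent} up to a factor of $4$.

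The value of the stratum is a constant plus $\kappa E_\theta f$, with $\kappa\ge1/80$, and $\beta^T=\nabla V$. In case (c), the protocol $\theta+h/8$ lies in $\Theta$, because $h_s(\theta_s-1/2)\le r\le1/16$. Hence $G^T(\theta)\ge c_0\sigma/(2560\,r)$. In cases (a) and (b), we can change $z^\circ$ by $1/8$ in the ascending direction without leaving $\Theta$. Hence $G^T(\theta)\ge1/10240$. We may take $c_0\le1/2$, and $\sigma\le r$. So in all cases $G^T(\theta)\ge c_1\sigma/r\ge4\eps$.
\end{proof}

The population consists of $B=\lfloor d/d_0\rfloor$ equally likely strata with disjoint sets of contexts. Its gap is the average of the gaps of the strata. We draw all codewords independently and uniformly. Call a stratum \emph{lost} if its codewords are not separated or the returned protocol solves it. By Lemma \ref{lem:gap}, the returned protocol can be $\eps$-self-consistent only if at least $3/4$ of the strata are lost.

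We show below that each stratum is lost with probability at most $0.12$ if the programme has too few participants or too few trials. By Markov's inequality, the probability of an $\eps$-self-consistent output is then at most $0.16$. The same bound holds for some fixed choice of codewords, so the programme does not succeed.

\subsection{Learning the codewords}
\label{app:information}

Fix a stratum, and order its participants by trial and then by label. Each has a point $(y,z)$ and a response, which we generate from an independent uniform variable. Condition on all randomness other than these uniform variables and the codewords of this stratum. Within a trial, all prompts precede all informative outcomes. So each point is a function of the responses in earlier trials, and the returned protocol is a function of all the responses.

Put $n_0=\sigma^{-2}$, $\bar n=\max\{Kn_0,(T/\eps)^b\}$ and $\pi=\exp(-0.245D)$. By Hoeffding's inequality,
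\begin{equation}
\label{eq:guess}
\Pr\{x_j(y)>0.7\}\le\pi\qquad\text{whenever $y$ is independent of $v_j$,}
\end{equation}
and separation fails with probability at most $K^2e^{-D/200}$. Choose $C_1$ so large that
\begin{equation}
\label{eq:small}
2(\bar n+1)K\pi+K^2e^{-D/200}\le0.01 .
\end{equation}
We follow the stratum for at most $\bar n$ participants.

\emph{An auxiliary experiment.} Let $f^{(\ell)}$ be \eqref{eq:f} with the maximum restricted to pieces $j\le\ell$. It depends only on $v_0,\dots,v_{\ell+1}$. The auxiliary experiment keeps a level $\ell$, initially $1$. When a participant's point arrives, the level is raised by one if $\ell<K$ and $x_{\ell+1}(y)>0.7$. The response is then generated from $f^{(\ell)}$, using the new level.

Say that a \emph{jump} occurs if a point arriving at level $\ell$ has $x_j>0.7$ for some $j\ge\ell+2$. Here the point $y^\circ$ of the returned protocol counts as a last arrival. While the level is at most $j-2$, the auxiliary experiment makes no use of $v_j$. So by \eqref{eq:guess}, a jump has probability at most $(\bar n+1)K\pi$.

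If there is no jump, then after each update $x_j\le0.7$ for all $j>\ell$, and $f=f^{(\ell)}$ at that point by \eqref{eq:live}. The auxiliary and real experiments then coincide, and the stratum is solved only if the final level is at least $K-1$.

\emph{The number of participants.} Suppose level $\ell\le K-2$ is reached at participant $i$, with level $1$ regarded as reached at $i=1$. Call the level \emph{short} if it is left by participant $i+n_0$. Condition on $v_0,\dots,v_\ell$ and on the history before the $i$th response. Then $v_{\ell+1}$ is still uniform.

Compare two ways of generating the next $n_0$ responses. The first uses $f^{(\ell)}$, and agrees with the auxiliary experiment until the level is left. The second uses $f^{(\ell)}$ with $x_{\ell+1}$ replaced by zero. In the second, the points are independent of $v_{\ell+1}$. So one of the points $i,\dots,i+n_0$ has $x_{\ell+1}>0.7$ with probability at most $(n_0+1)\pi\le0.02$.

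Since $\Gamma'\le4$ and $|\lambda_\ell|\le3/2$, the two response probabilities at any point differ by at most $0.015\sigma$. Both lie in $[1/4,3/4]$. For each value of $v_{\ell+1}$, the Kullback--Leibler divergence between the two laws of the $n_0$ responses is therefore at most $n_0(0.015\sigma)^2\cdot16/3=0.0012$. By Pinsker's inequality, their total variation distance is below $0.03$. So each level is reached and short with probability at most $0.05$.

Suppose the stratum has at most $(K-2)n_0/2$ participants and reaches level $K-1$. Then at least half of the levels $1,\dots,K-2$ are short, which has probability at most $0.1$ by Markov's inequality. If the programme has at most $B(K-2)n_0/200$ participants, the stratum has more than $(K-2)n_0/2$ with probability at most $0.01$. Together with \eqref{eq:small}, the stratum is lost with probability at most $0.12$. Hence
\[
n^*_T(d,T,\eps)\ge\frac{B(K-2)n_0}{200}\ge c\,\frac dL\,K^3\ge\frac{c\,d\,T^{3/2}}{\eps^3L^4}.
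\]

\emph{The number of trials.} Suppose the programme has at most $(T/\eps)^b$ participants. If a trial of the auxiliary experiment begins at level $\ell$, all its points are fixed before any use is made of $v_j$ for $j\ge\ell+2$. By \eqref{eq:guess}, outside an event of probability $\bar nK\pi$, no trial raises the level by more than one. With fewer than $K-2$ trials the final level is then below $K-1$. By \eqref{eq:small}, the stratum is lost with probability at most $0.01$. So at least $K-2\ge c\sqrt T/(\eps L)$ trials are needed. \qed

\section{Proof of Theorem \ref{thm:short}}
\label{app:short}

Let $e_1,\dots,e_k$ be the coordinate vectors of $\RR^k$. Call $g:\{1,\dots,q\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ a \emph{discrete Brouwer function} if $x+g(x)$ always lies in the grid, and $g$ never takes opposite nonzero values at points $x,x'$ with $\|x-x'\|_\infty\le1$. We use two published results, for fixed $k\ge2$ and large $q$.
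\begin{itemize}
\item Every such function has a zero, and a deterministic algorithm finds one with $O(q^{k-1})$ evaluations \citep{chendeng2008}.
\item Every randomized algorithm that finds a zero of every such function with probability at least $3/4$ needs $\Omega(q^{k-1})$ evaluations \citep{chenteng2007}.
\end{itemize}

\begin{proof}[Proof of (ii)]
For fixed $\Delta$, the vector inside the expectation in \eqref{eq:id} and its derivatives in $\theta$ are bounded. The score $\sum_{t\le T}\zeta_t$ has mean squared norm at most $T/\delta^2$. So $\beta^\Delta$ is Lipschitz with constant $C\sqrt T$. Place a regular grid on $\Theta$, including its corners, with $q=\lceil C\sqrt T\rceil$ points per side. Take $C$ so large that each entry of $\beta^\Delta$ differs by at most $\eps/(4d)$ between neighboring points.

Attach to each grid point a potential MRT with $\lceil C\log T\rceil$ participants, and let $\hat\beta$ be the sample version of \eqref{eq:id}. By Hoeffding's inequality, with probability at least $3/4$, all entries at all grid points have error at most $\eps/(4d)$. Set $g=0$ where the estimated gap is at most $3\eps/4$. Elsewhere choose $s$ whose term in the estimated gap exceeds $3\eps/(4d)$, and set $g=\operatorname{sign}(\hat\beta_s)e_s$.

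A positive term means that there is room to move in that direction, so $x+g(x)$ lies in the grid. Also $|\hat\beta_s|>3\eps/(4d)$, while neighboring estimates differ by at most $3\eps/(4d)$. So $g$ is a discrete Brouwer function, and its zeros are $\eps$-self-consistent. Apply the deterministic algorithm, and run only the trials at the $O(q^{d-1})$ points it evaluates.
\end{proof}

\begin{proof}[Proof of (i) and (iii)]
Let $k=d$ for (i) and $k=d-1$ for (iii). Let $g$ be a discrete Brouwer function on $\{1,\dots,q\}^k$. Map the grid affinely onto the cube $\{|\theta_s-1/2|\le1/(16d),\ s\le k\}$. Interpolate $g$ multilinearly, and extend it to $[0,1]^k$ by projecting onto the cube. Call the result $h$, and in case (iii) append $h_d=0$.

One evaluation of $h$ takes at most $2^k$ evaluations of $g$. Each $h_s$ is Lipschitz in each coordinate with constant $\Lambda=16dq$. The boundary condition on $g$ gives
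\begin{equation}
\label{eq:inward}
h_s(\theta)\le0\ \text{ if }\theta_s\ge\tfrac12+\tfrac1{16d},\qquad h_s(\theta)\ge0\ \text{ if }\theta_s\le\tfrac12-\tfrac1{16d}.
\end{equation}
For $\tau\in\RR^d$ write $\mathcal G(\tau,\theta)=\max_{\theta'\in\Theta}\langle\tau,\theta'-\theta\rangle$. Call $\theta\in\Theta$ \emph{ordinary} if no corner of the grid cell used to evaluate $h(\theta)$ is a zero of $g$. For ordinary $\theta$ there is no cancellation among the corners, so $\|h(\theta)\|_1=1$. By \eqref{eq:inward}, $\mathcal G\{h(\theta),\theta\}\ge1/8$.

For (i), put $\tau=h$. For (iii), put $\chi(\theta)=\Lambda(\sum_s\theta_s-d/2)$, and let $\tau_s$ be $(h_s-\chi)/2$ truncated to $[-1,1]$. In case (iii), each $\tau_s$ is nonincreasing in every coordinate. We claim that in both cases
\begin{equation}
\label{eq:ordinary}
\mathcal G\{\tau(\theta),\theta\}\ge\frac1{256d}\qquad\text{for ordinary }\theta .
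\end{equation}
Only (iii) needs proof. If $|\chi|\le1/(16d)$, the left side is at least $(1/8-d|\chi|)/2\ge1/32$. If $\chi>1/(16d)$, then $\sum_s\theta_s>d/2$. So either $\theta_d\ge3/8$, or some $s<d$ has $\theta_s\ge1/2+1/(8d)$. In either event some $s$ has $h_s\le0$ and $\theta_s-\delta\ge1/8$. For this $s$ we have $\tau_s\le-1/(32d)$, which gives \eqref{eq:ordinary}. The case $\chi<-1/(16d)$ is symmetric.

Now define a population. Each context occurs $M=\lfloor T/(3d)\rfloor$ times among the first $\lfloor T/3\rfloor$ decision points and $M$ times among the last $\lfloor T/3\rfloor$, on a fixed schedule. The participant is otherwise unavailable. Let $\xi_s$ be the fraction of the early occurrences of $s$ at which a prompt was sent. At the late available times, the outcomes are conditionally independent with means $\{1+A_t\tau_{S_t}(\xi)\}/2$. All other outcomes are zero. In case (iii) this population shows pure habituation.

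For $\Delta\le T/3$, no window that starts in the first third reaches the last third. Hence $\beta^\Delta(\theta)=\{M/(2T)\}E_\theta\tau(\xi)$. Moreover $E_\theta\|\tau(\xi)-\tau(\theta)\|_1\le d^2\Lambda/\sqrt M$. This is at most $1/(512d)$ if $q=\lfloor c_d\sqrt T\rfloor$ with $c_d$ small. For large $T$ we have $M/(2T)\ge1/(8d)$, so \eqref{eq:ordinary} gives
\[
G^\Delta(\theta)\ge\frac1{4096\,d^2}>\eps\qquad\text{for ordinary }\theta .
\]

However treatments are assigned, a participant can be simulated with $2^k$ evaluations of $g$. From an $\eps$-self-consistent protocol, $2^k$ further evaluations find a zero of $g$. A successful programme with $n$ participants therefore yields an algorithm that finds a zero with probability at least $3/4$ using $2^k(n+1)$ evaluations. So $n=\Omega(q^{k-1})=\Omega(T^{(k-1)/2})$.
\end{proof}

\end{document}
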